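# A Short Proof of the Facet Conditions for Chance-constrained Reliable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the facet theorem of Song and Luedtke for chance-constrained $s$-$t$ connected network design. As in their theorem, the failure scenarios are equally likely, each contains an $s$-$t$ path, and at least one may be left unserved. One elementary test handles all three families of inequalities and gives necessary and sufficient conditions for each. For Benders inequalities we recover their characterization. For partial cut inequalities on a nonempty set of arcs, we show that their sufficient condition is also necessary. For probabilistic $s$-$t$ cut inequalities, a three-node example shows that the condition in their August 2012 manuscript is not sufficient, and we prove the correct one. Their other two facet theorems follow from the same argument. We also obtain both of their $\mathcal{NP}$-hardness theorems, for every fixed rational risk tolerance in $(0,1)$, from one reduction from vertex cover.

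## 1 Introduction

We revisit the polyhedral theory of a network design problem with random arc failures. A finite list of failure scenarios is given, and one must buy a cheapest set of arcs that joins $s$ to $t$ with probability at least $1-\epsilon$. Song and Luedtke [8] formulated this problem with a variable $x_a$ for buying arc $a$ and a variable $z_k$ for serving scenario $k$. Their central polyhedral result [8, Theorem 7] assumes equally likely scenarios. It gives facet conditions for (a) Benders inequalities, (b) partial cut inequalities and (c) probabilistic $s$-$t$ cut inequalities. Song and Zhang [9] later extended the model to several terminals.

The proof in [8], the only one we know, treats the three parts separately and constructs twelve families of points. It computes the rank of a block matrix for (a). For (b) and (c) it solves a linear system by propagating coefficients through the components of a bipartite graph. Our proof starts from the fact that all three inequalities have the same form: a sum of nonnegative integer terms is at least one. For such an inequality, the facet question can be decided one variable at a time (Lemma 2). What remains is to count unserved scenarios. No rank computation or linear system is needed, and the count also gives the necessity of the conditions, which [8] leaves open in (b) and (c).

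The sufficiency half of Lemma 2 is the standard indirect method for facets [7], which [8] also uses in (b) and (c). The form of the lemma is modeled on the classical test for when a row of a set covering problem defines a facet; see Balas and Ng [2], and Cornuéjols and Sassano [3] for general 0,1 facets. Our feasible set is monotone in neither direction in $z$, so we prove the lemma from scratch. The inequalities and the bipartite graph used to state the conditions are taken from [8].

We prove (a) as stated. We prove (b) as stated for a nonempty set of arcs, an assumption that the original proof makes tacitly and that cannot be dropped. **Part (c) is false as stated**, so we prove a corrected version. All references to the text of [8] are to the manuscript of August 9, 2012; we have not compared it with the journal version.

To see the difficulty with (c), take three nodes $s,u,t$, the arcs $a=(s,t)$, $b=(s,u)$ and $b'=(u,t)$, and the four equally likely scenarios of Table 1. Let $\epsilon=1/2$, so that two scenarios must be served.

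| Scenario | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Available arcs | $a$ | $a,b'$ | $a,b,b'$ | $b,b'$ |

Table 1: An instance in which a minimal probabilistic $s$-$t$ cut does not give a facet.

Serving scenario 4 requires $b$, so $x_b\ge z_4$ is valid. Without $a$ only scenarios 3 and 4 can be served, so $x_a+z_4\ge1$ is valid. Their sum $x_a+x_b\ge1$ therefore does not define a facet. We check in Section 2.1 that it nevertheless meets the hypotheses of [8, Theorem 7(c)].

We also shorten the hardness proofs [8, Theorems 1 and 12], which start from a decision problem studied in [6]. The idea of encoding a covering problem in the scenarios is not new. Adjiashvili, Stiller and Zenklusen [1] proved set cover hardness for bulk-robust network design, in which every scenario must be served. We add only a routine padding step, which accommodates any fixed rational $\epsilon\in(0,1)$.

**Outline.** Section 2 defines the $s$-$t$ problem and proves its hardness. Section 2.1 contains the test and the main theorem, and Section 2.2 derives the other facet theorems of [8]. Section 3 treats full connectivity. The only outside result we use is the $\mathcal{NP}$-hardness of minimum vertex cover [5].

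## 2 The chance-constrained $s$-$t$ connected problem

Consider a directed graph $G=(V,A)$ with distinct nodes $s,t$ and costs $c\in\mathbb R_+^A$. Each scenario $k$ in a finite set $N$ has a probability $p_k>0$ and a set $A_k\subseteq A$ of available arcs. Write $G_k=(V,A_k)$. A set $Q\subseteq A$ *serves* scenario $k$ if $Q\cap A_k$ contains an $s$-$t$ path. With $S^Q$ the set of scenarios served by $Q$, the problem is

$$\min\{c(Q)\mid Q\subseteq A,\ \mathbb P(S^Q)\ge1-\epsilon\}. \tag{1}$$

We keep the standing assumptions of [8]: $A$ serves every scenario, and $p_k\le\epsilon<1$ for all $k$. For a vector $y$ and an index set $D$, we write $y(D)=\sum_{i\in D}y_i$.

**Theorem 1.** *For every fixed rational $\epsilon\in(0,1)$, problem (1) is $\mathcal{NP}$-hard, even with equally likely scenarios and costs in $\{0,1\}$.*

*Proof.* Let $H$ be a graph with $m$ edges and vertex cover number $\tau$. We may assume $m\ge1/\epsilon$, since smaller instances can be solved by enumeration. Put $q=\lfloor\epsilon m/(1-\epsilon)\rfloor$, so that $q\le\epsilon(m+q)<q+1$. Add $q$ disjoint edges on new vertices to $H$. The resulting graph $(U,N)$ has vertex cover number $\tau+q$.

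Let $V=U\cup\{s,t\}$. For each $u\in U$, create an arc $(s,u)$ of cost 1 and an arc $(u,t)$ of cost 0. The scenarios are the edges in $N$, all equally likely. In scenario $\{u,v\}$, the arcs that fail are those leaving $s$ other than $(s,u)$ and $(s,v)$. The standing assumptions hold.

We may buy all the free arcs. A design is then a set $D\subseteq U$, of cost $|D|$, and it is feasible exactly when it misses at most $q$ edges of $N$. A vertex cover of $H$ is feasible. Conversely, a feasible $D$ extends to a vertex cover of $(U,N)$ with at most $q$ more vertices, so $|D|\ge\tau$. The optimal value is therefore $\tau$. $\square$

Adding isolated vertices to $H$ makes $|N|\le|A|$, which meets the convention of [8] on the number of scenarios.

### 2.1 Facets of the scenario-based formulation

In this subsection all scenarios are equally likely, and $q=\lfloor\epsilon|N|\rfloor$. The standing assumptions give $q\ge1$.

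A point $(x,z)\in\mathbb Z_+^A\times\{0,1\}^N$ *waives* the scenarios $k$ with $z_k=0$. It is *feasible* if it waives at most $q$ scenarios and the support of $x$ serves all the others. The feasible points form the dominant $Y^\uparrow$ of [8]. Three operations clearly preserve feasibility:

- increasing a coordinate of $x$;
- lowering some $z_k$ from 1 to 0, at a point that waives fewer than $q$ scenarios;
- taking the coordinatewise maximum of two feasible points.

Applying the first two to the all-ones point shows that $\operatorname{conv}(Y^\uparrow)$ is full-dimensional.

A *clause* is an inequality $\ell_1+\dots+\ell_m\ge1$ in which each term is some $x_a$, $z_k$ or $1-z_k$, and no variable occurs twice. A *tight point* is a feasible point at which equality holds. At a tight point one term equals 1 and the others equal 0. We call that term *active*.

**Lemma 2.** *A clause that is valid for $Y^\uparrow$ defines a facet of $\operatorname{conv}(Y^\uparrow)$ if and only if*

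*(A) every term is active at some tight point, and*

*(B) for every $z_k$ not occurring in the clause, some tight point has $z_k=1$ and waives fewer than $q$ scenarios.*

*Proof.* By full-dimensionality, the clause defines a facet exactly when every affine function that vanishes on the tight points is a multiple of $g=\sum_i\ell_i-1$.

Assume (A) and (B), and let $f$ be such a function. If $x_a$ does not occur in the clause, increasing it at any tight point gives another tight point. If $z_k$ does not occur, lowering it at the point supplied by (B) gives another tight point. So $f$ involves only variables of the clause, and we can write $f=\sum_i\alpha_i\ell_i-\beta$. By (A), every $\alpha_i$ equals $\beta$. Thus $f=\beta g$.

If (A) fails for $\ell_i$, then $\ell_i$ vanishes on the tight points, and it is not a multiple of $g$.

Suppose (B) fails for $z_k$. Then the active term of a tight point determines its value of $z_k$. Otherwise, take two tight points with the same active term, the first with $z_k=0$ and the second with $z_k=1$. They agree on the variables of the clause, so their maximum is tight. It has $z_k=1$ and waives fewer scenarios than the first point, hence fewer than $q$, a contradiction. It follows that $z_k-\sum_{i\in I}\ell_i$ vanishes on the tight points, where $I$ indexes the terms that are active at some tight point with $z_k=1$. This function is not a multiple of $g$. $\square$

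For $C\subseteq A$, let $F=F^C$ be the set of scenarios not served by $A\setminus C$. Thus $k\in F$ means that $C$ is an $s$-$t$ cut for $G_k$. For $a\in C$, let
$$\delta(a)=F^C\setminus F^{C\setminus\{a\}},\qquad d(a)=|\delta(a)|.$$
These are the scenarios regained by restoring $a$, and their number. Let $B$ be the bipartite graph on $C$ and $F$ that joins each $a$ to the members of $\delta(a)$.

Write $x_C$ for the restriction of $x$ to $C$, and $e^a$ for a unit vector. Since we may always take $x=1$ outside $C$, the following hold for every $W\subseteq N$ with $|W|\le q$.

- **(O1)** Some feasible point with $x_C=0$ waives exactly $W$ if and only if $W\supseteq F$.
- **(O2)** Some feasible point with $x_C=e^a$ waives exactly $W$ if and only if $W\supseteq F\setminus\delta(a)$.

In particular, (O1) shows that the three inequalities in the next theorem are valid.

**Theorem 3.** *Assume that the scenarios are equally likely and $q\ge1$. Let $C\subseteq A$ be nonempty, and let $F=F^C$.*

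*(a) Let $|F|\le q$ and $k\in F$. The Benders inequality $x(C)\ge z_k$ defines a facet of $\operatorname{conv}(Y^\uparrow)$ if and only if $C$ is a minimal $s$-$t$ cut in $G_k$ and no scenario of $F$ is isolated in $B$.*

*(b) Let $|F|\le q$, and let $T\subseteq N\setminus F$ have $|T|=q-|F|+1$. The partial cut inequality $x(C)+z(T)\ge1$ defines a facet of $\operatorname{conv}(Y^\uparrow)$ if and only if every component of $B$ contains an arc $a$ with $d(a)\ge2$.*

*(c) Let $|F|\ge q+1$. The probabilistic $s$-$t$ cut inequality $x(C)\ge1$ defines a facet of $\operatorname{conv}(Y^\uparrow)$ if and only if $|F^{C\setminus\{a\}}|\le q$ for all $a\in C$, and every scenario of $F$ is adjacent in $B$ to an arc $a$ with $d(a)\ge|F|-q+1$.*

*Proof.* We apply Lemma 2, describing points by their waived sets $W$ through (O1) and (O2).

(a) The clause is $x(C)+(1-z_k)\ge1$. The term $1-z_k$ is active when $x_C=0$ and $W=F$. The term $x_a$ is active when $x_C=e^a$ and $k\notin W$. This requires $k\in\delta(a)$, and then $W=F\setminus\delta(a)$ will do. So (A) says that $k\in\delta(a)$ for all $a\in C$, that is, that $C$ is a minimal cut in $G_k$.

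Assume this. The tight points with $W=F\setminus\delta(a)$ waive fewer than $q$ scenarios. They give (B) for every scenario that is not an isolated node of $B$. An isolated scenario differs from $k$ and is waived at every tight point, so it violates (B).

(b), (c) Put $T=\emptyset$ in case (c), so that the clause is $x(C)+z(T)\ge1$ in both cases. Let $r=|F|+|T|-q$. Then $r=1$ in (b), and $r=|F|-q\ge1$ in (c).

A term $z_k$ with $k\in T$ occurs only in (b). It is active exactly when $x_C=0$ and $W=(F\cup T)\setminus\{k\}$, a set of size $q$. Such terms therefore satisfy (A), and these points are of no use for (B).

The term $x_a$ is active exactly when $x_C=e^a$ and $W$ contains
$$W_a=(F\cup T)\setminus\delta(a),\qquad\text{where } |W_a|=q+r-d(a).$$
Hence (A) says that

$$d(a)\ge r\quad\text{for every }a\in C, \tag{2}$$

and (B) says that each $k\notin T$ lies outside $W_a$ for some $a$ with $d(a)>r$. For the scenarios in $F$, this reads

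$$\text{every }k\in F\text{ is adjacent to an arc }a\text{ with }d(a)>r. \tag{3}$$

Since $C\ne\emptyset$, (2) forces $F\ne\emptyset$. Then (3) supplies an arc with $d(a)>r$, and this arc works for every $k\notin F\cup T$. So the clause defines a facet if and only if (2) and (3) hold.

In (c) these are the stated conditions, because $|F^{C\setminus\{a\}}|=|F|-d(a)$. In (b) we have $r=1$. Then (2) excludes isolated arcs, and (3) excludes components made of one scenario and zero or more arcs of degree one. These are exactly the components with no arc of degree at least two. $\square$

We now compare Theorem 3 with [8, Theorem 7]. Part (a) is the same, as $k\in F$ already forces $C\ne\emptyset$. Part (b) adds necessity. In the omitted case $C=\emptyset$, the condition on $B$ is vacuous and the inequality is $z(T)\ge1$ with $|T|=q+1$. Every tight point then waives $q$ scenarios, so by Lemma 2 this is a facet only when $T=N$.

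In (c), [8] requires (2) and, in place of (3), only that each *component* of $B$ contain an arc with $d(a)>r$. This follows from (2) and (3), so it is necessary. When $|F|=q+1$ it is also sufficient, by the last paragraph of the proof.

It is not sufficient in general. In Table 1, take $C=\{a,b\}$. Then $q=2$, $F=N$, $r=2$, $\delta(a)=\{1,2,3\}$ and $\delta(b)=\{3,4\}$. So (2) holds, $B$ is connected, and $d(a)>r$. But (3) fails for scenario 4, and we saw in Section 1 that $x(C)\ge1$ is not a facet. The gap in [8] is that it treats the point with $x_C=e^a$ and $W=F\setminus S$ as feasible for every nonempty $S\subseteq\delta(a)$. Feasibility requires $|S|\ge r$.

### 2.2 Facets of the monotone dominants

Two more sets are studied in [8]. The set $Y^{\uparrow\uparrow}$ consists of the integer points that dominate a point of $Y^\uparrow$ in both $x$ and $z$. The set $X^\uparrow$ consists of the $x\in\mathbb Z_+^A$ whose support is feasible for (1). The next result is [8, Theorems 8 and 10].

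**Corollary 4.** *(a) Let the scenarios be equally likely. The inequality of Theorem 3(b) defines a facet of $\operatorname{conv}(Y^{\uparrow\uparrow})$ if and only if $|F^{C\setminus\{a\}}|<|F^C|$ for all $a\in C$. The inequality of Theorem 3(c) does so if and only if $|F^{C\setminus\{a\}}|\le q$ for all $a\in C$. Here $C$ may be empty.*

*(b) Let the probabilities be arbitrary, and let $\mathbb P(F^C)>\epsilon$. Then $x(C)\ge1$ defines a facet of $\operatorname{conv}(X^\uparrow)$ if and only if $\mathbb P(F^{C\setminus\{a\}})\le\epsilon$ for all $a\in C$.*

*Proof.* The inequalities are valid, and in both sets every coordinate can be increased freely. So both hulls are full-dimensional, and the proof of Lemma 2 shows that (A) alone is necessary and sufficient.

A tight point of $Y^{\uparrow\uparrow}$ dominates a point of $Y^\uparrow$, which by validity is tight with the same active term. Since $Y^\uparrow\subseteq Y^{\uparrow\uparrow}$, condition (A) is the same for the two sets. It is therefore (2), whose derivation did not use $C\ne\emptyset$. This gives (a).

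In $X^\uparrow$, the term $x_a$ can be active exactly when $(A\setminus C)\cup\{a\}$ is feasible for (1). This gives (b). $\square$

## 3 The chance-constrained fully connected problem

Now let $G$ be undirected, and say that $Q$ serves scenario $k$ if $(V,Q\cap A_k)$ is connected. We keep the standing assumptions. The next theorem contains [8, Theorem 12].

**Theorem 5.** *For every fixed rational $\epsilon\in(0,1)$, the fully connected version of (1) is $\mathcal{NP}$-hard, even with equally likely scenarios and costs in $\{0,1\}$.*

*Proof.* Drop the orientations in the proof of Theorem 1. The free edges connect $U\cup\{t\}$ in every scenario. So a design $D$ serves a scenario exactly when it attaches $s$, that is, when $D$ meets the corresponding edge of $N$. The rest of the proof is unchanged. $\square$

Sections 2.1 and 2.2 used only two properties of serving: $A$ serves every scenario, and enlarging $Q$ never loses a scenario. Hence Theorem 3 and Corollary 4 hold for full connectivity under the same hypotheses, with "$s$-$t$ cut" read as "disconnecting set of edges".

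## 4 Concluding Remarks

For equally likely scenarios, the facet conditions for the three families of [8] come down to two questions. Can each term be the only nonzero one? Can each remaining scenario be switched off at some tight point? Both are answered by degrees in the graph $B$.

The method is limited to clauses. It does not cover the partition inequalities with three or more parts that [8] uses for full connectivity, because several terms may then be nonzero at a tight point. In the deterministic case, these inequalities and nonnegativity describe the dominant of the spanning tree polytope [4]. It would be useful to have an equally short facet test for their probabilistic versions.
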